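# Bayesian and Variational Stochastic Complexities of Wide Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study how accurately variational Bayes approximates Bayesian learning of a hidden Markov model whose number of states $K$ grows with the length $N$ of one observed sequence. The true model has a finite alphabet, $K_0\ge2$ states and positive parameters, and is regular at its own size. The priors are symmetric Dirichlet distributions with arbitrary fixed hyperparameters. For $C_0\log N\le K\le N/(\log N)^3$, with $C_0$ a large constant, we determine the leading terms of the Bayesian and the optimal variational stochastic complexity and show that their ratio tends to one. If also $K\le N^{1/3}$, they differ by $O(\log N)$, and the exact posterior assigns only $O((\log N)^2)$ observations to redundant states. For $K_0<K=o(\log N)$ it assigns at least $N^{1/2-o(1)}$, so there is a transition at order $\log N$. For $(\log N)^{10}\le K=N^{o(1)}$ we obtain the exact coefficient of $\log N$ in the variational gap.**

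## I. Introduction

The number of states of a hidden Markov model (HMM) is seldom known. A common remedy is to fit too many states by variational Bayesian learning [1], [2] and let the superfluous ones empty [3]. This practice raises two questions. How accurate is the approximation? Does the exact posterior also remove the extra states?

An HMM with extra states is singular, so the Laplace approximation does not apply. For independent samples, the Bayesian stochastic complexity of a singular model is governed by a pole of a zeta function [4]. Yamazaki and Watanabe [5] bounded the resulting coefficient from above for HMMs. Hosino, Watanabe and Watanabe [6] derived a variational coefficient and noticed that it agrees with this bound. Without a matching Bayesian lower bound, they left the accuracy of the approximation open.

The behavior of the exact posterior has been studied separately. In mixtures, small Dirichlet hyperparameters empty the extra components and large ones merge them [7]. For HMMs, Gassiat and Rousseau [8] proved concentration rates, and proved merging for a two-state fit of independent data under large hyperparameters. Van Havre et al. [9] obtained emptying under strongly asymmetric priors. Order selection by marginal likelihood is treated in [10]. These works keep the fitted models fixed as the sample grows.

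In this paper, we let the number of states grow. For one long sequence from a positive, regular, finite-alphabet HMM with at least two states, we answer both questions when $C_0\log N\le K\le N/(\log N)^3$. For every fixed symmetric Dirichlet prior, the optimal variational stochastic complexity is exact to leading order and the exact posterior removes the extra states (Theorem 1). The number of parameters may greatly exceed $N$. In a narrower range we compute the variational gap (Theorem 2). We also show that the order $\log N$ in the condition on $K$ cannot be lowered (Theorem 3).

## II. HMMs with Many Redundant States

### A. Discrete HMMs

We observe $X=(X_1,\dots,X_N)$ with letters in $\{1,\dots,M\}$. The hidden path $Y$ takes values in $\{1,\dots,K\}$ and starts at $Y_1=1$. The parameter $\theta=(A,B)$ consists of the probabilities $a_{ij}$ of moving from $i$ to $j$ and $b_{ix}$ of emitting $x$ at $i$:

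$$P_\theta(X,Y)=\prod_{t=1}^N b_{Y_tX_t}\prod_{t=2}^N a_{Y_{t-1}Y_t}.$$

We write $a_i$ for row $i$ of $A$, and $a_i(V)=\sum_{j\in V}a_{ij}$.

The true law $P_0$ is an HMM with $k=K_0$ states and parameter $\theta^*=(A^*,B^*)$. Its dimension is $d=k(k-1)+k(M-1)$. We write $\pi$ for its stationary state distribution and $p_*(w)$ for the stationary probability of a word $w$.

### B. Redundant States

Let $I$ be a set of $k$ states. Put $\varepsilon_i=a_i(I^c)$, and $\nu_{ij}=a_{ij}/\varepsilon_i$ for $j\notin I$. Let $\theta_I$ be the $k$-state parameter obtained by restricting $\theta$ to $I$ and renormalizing the transition rows. Define

$$R_I=\#\{t\le N:Y_t\notin I\},\qquad R=\min_{|I|=k}R_I .$$

Thus $R$ is the number of observations assigned to redundant states.

The proofs rest on the following picture. Under the prior, a large collection of redundant states emits almost independent letters, and a path that enters it takes a long time to return. Such a stretch does not look like the data, so the useful states must form a trap. Traps in a Dirichlet environment on a fixed graph were analyzed by Tournier [11]. A related loss of information in large, densely connected HMMs appears in [12]. Here we must also control atypical environments, down to prior probability $e^{-CK\log N}$.

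## III. Bayesian Learning and Variational Approximation

### A. Bayesian Learning

Under the prior $\Pi$, all rows are independent. Rows of $A$ are symmetric Dirichlet with hyperparameter $\phi$, and rows of $B$ are symmetric Dirichlet with hyperparameter $\xi$. Put $\alpha=K\phi$. Let $Q$ be the joint law of $(\theta,Y,X)$ when $\theta\sim\Pi$. The stochastic complexity and its normalized average are

$$F(X)=-\log Q(X),\qquad F(N)=\mathbb E_0[F(X)+\log P_0(X)].$$

We use some standard facts about a Dirichlet row $a$. Write $a_j=G_j/\sum_lG_l$ with independent Gamma$(\phi)$ variables, whose sum is independent of $a$. It follows that $\theta_I$, the $\varepsilon_i$ and the $\nu_i$ are independent, and $\varepsilon_i\sim\mathrm{Beta}(\alpha-k\phi,k\phi)$.

Write $(\alpha)_n=\Gamma(\alpha+n)/\Gamma(\alpha)$. For $\sigma\in[0,1]^K$ with average $\bar\sigma$, and for $0<z,\eta<1$ and $t>0$,

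$$\sum_{n\ge0}\frac{(\alpha)_n}{n!}z^n\,\mathbb E(a\cdot\sigma)^n=\prod_j(1-z\sigma_j)^{-\phi},\tag{1}$$

$$\Pi(|a\cdot\sigma-\bar\sigma|>\eta)\le2e^{-\alpha\eta^2/16},\tag{2}$$

$$\mathbb E e^{-t\varepsilon_i}\le C\,\Gamma(\alpha)\,t^{-(\alpha-k\phi)}+e^{-t/2}.\tag{3}$$

Both sides of (1) equal $\mathbb E\exp(z\sum G_j\sigma_j)$. Inequality (2) is Chernoff's bound, with parameter $\eta/8$, for $\sum G_j(\pm(\sigma_j-\bar\sigma)-\eta)$. For (3), split the Beta integral at $1/2$.

### B. Variational Bayesian Learning

The variational stochastic complexity is

$$\overline F(X)=\min_{q,r}\Big\{\mathbb E_q\log q(Y)-\mathbb E_q\mathbb E_r\log P_\theta(X,Y)+\mathrm{KL}(r\|\Pi)\Big\},\tag{4}$$

where $q$ is any distribution of the whole path and $r$ is any distribution of $\theta$. The expression in braces equals $F(X)+\mathrm{KL}(q\otimes r\,\|\,Q(\cdot|X))$.

For fixed $r$, the best $q$ is proportional to $\exp\mathbb E_r\log P_\theta(X,\cdot)$. For fixed $q$, the best $r$ is a product of Dirichlet distributions, with the expected counts under $q$ added to the hyperparameters. We put $\overline F(N)=\mathbb E_0[\overline F(X)+\log P_0(X)]$.

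For fixed $K$ and many sequences of fixed length, the variational coefficient given in [6] for small $\phi$ is

$$\bar\lambda=\frac d2+k(K-k)\phi .\tag{5}$$

At $\phi=1$ this is also the Bayesian upper bound of [5].

## IV. Main Results

We assume the following conditions.

**(A1)** $k\ge2$, and all entries of $A^*$ and $B^*$ are positive.

**(A2)** The true model is regular at its own size. For a $k$-state parameter $\theta$ and a state distribution $\mu$, let $\Psi(\mu,\theta)$ consist of $\mu A-\mu$ and the law of $(X_1,\dots,X_\ell)$ when $Y_1\sim\mu$. For some $\ell$, the value $\Psi(\pi,\theta^*)$ is attained only at relabelings of $(\pi,\theta^*)$, and the differential of $\Psi$ is injective there.

**(A3)** The hyperparameters $\phi,\xi>0$ are fixed, while $K>k$ may depend on $N$.

Condition (A2) holds with $\ell=3$ whenever $A^*$ and $B^*$ have rank $k$. In that case the three-letter law is a sum of $k$ rank-one tensors with linearly independent factors, and such a decomposition is unique, also infinitesimally (see [13] for this method).

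Constants $C,c>0$ depend only on $\theta^*,\ell,\phi,\xi$ unless indicated, and $N$ is large. Define

$$\Lambda=(K-k)\phi\sum_{i=1}^k\log(N\pi_i)-k\log\Gamma(K\phi),\qquad \Delta=\log N+\sqrt{K^3\log N/N}.$$

**Theorem 1.** Assume (A1)–(A3). There are constants $C_0,C$ such that the following hold for $C_0\log N\le K\le N/(\log N)^3$.

(a) We have
$$\Lambda-C\Delta\le F(N)\le\overline F(N)\le\Lambda+C\Delta .$$

(b) Let $\Delta\le u\le K$. With $P_0$-probability at least $1-2/N$, the posterior gives probability at least $1-e^{-u}$ to the following event: $R\le Cu\log N$, and for a set $I$ of $k$ most visited states, $\theta_I$ is within $C\sqrt{K\log N/N}$ of a relabeling of $\theta^*$.

In this range $\Lambda=k\phi K\log(N/K)+O(K)$ and $\Delta\le K$. Hence $\overline F(N)/F(N)\to1$. If $K\le N^{1/3}$, then $\Delta\le2\log N$.

(Proof of Theorem 1).

Put $D=\sqrt{NK\log N}$, so that $KD/N\le\Delta$. Call a probability *negligible* if it is $O(N^{-(k\phi+d)K})$. Steps 1 and 2 do not use the lower bound on $K$.

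*Step 1: typical windows.* The true stationary $\ell$-letter law is not a product $b^{\otimes\ell}$. Otherwise any transition matrix, with all emission rows equal to $b$, would contradict (A2). Let $d_*>0$ be its distance in the maximum norm from the set of such products. Call a word *typical* if its empirical $\ell$-block frequencies are within $d_*/3$ of this law.

We use Hoeffding's inequality for uniformly ergodic chains [14]. From any initial state, the average of a fixed bounded function over $m$ steps differs from its stationary mean by more than $t$ with probability at most $Ce^{-cmt^2}$.

Let $L=\lceil C_1\log N\rceil$. Let $\mathcal E$ be the event that every length-$L$ window of $X$ is typical and that the block frequencies of all of $X$ are within $C\sqrt{\log N/N}$ of the true law. For large $C_1$ and $C$, we have $P_0(\mathcal E^c)\le N^{-2}$.

Let $\bar b$ be the average row of $B$, and let $\eta=d_*/(12\ell)$. Call a state $i$ *biased* if $\|(AB)_i-\bar b\|_1>\eta$. If $C_1$ is large, then for every $\theta$ and every starting state $Y_0$,

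$$P_\theta(Y_0,\dots,Y_{L-1}\text{ unbiased},\ X_1\cdots X_L\text{ typical})\le N^{-2}.\tag{6}$$

Indeed, given the past, $X_t$ has law $(AB)_{Y_{t-1}}$. Couple the letters with independent letters of law $\bar b$, so that after an unbiased state they disagree with conditional probability at most $\eta$. Except with probability $Ce^{-cL}$, there are at most $2\eta L$ such disagreements, and the independent letters have block frequencies within $d_*/4$ of $\bar b^{\otimes\ell}$. The disagreements change these frequencies by at most $3\eta\ell=d_*/4$. The word is then atypical.

*Step 2: identification.* Let $N_i$ and $N_{ij}$ count visits and transitions. Let $\mathcal G_\theta$ be the event that

- $|N_{ij}-N_ia_{ij}|\le CD$ for all $i,j$, and
- each word $w$ of length $\ell$ occurs in $X$ a number of times within $CD$ of $\sum_tP_\theta(w\mid Y_t)$.

Here $P_\theta(w\mid i)$ is the probability of emitting $w$ starting at $i$. Apply Azuma's inequality, splitting the second sum according to $t$ modulo $\ell$. For large $C$, it shows that $P_\theta(\mathcal G_\theta^c)$ is negligible. This holds for every HMM with at most $K$ states and every initial state.

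We claim that on $\mathcal E\cap\mathcal G_\theta$, every $k$-set $I$ has a labeling for which

$$\max_{i\in I}|N_i/N-\pi_i|+\|\theta_I-\theta^*\|\le C(R_I+D)/N.\tag{7}$$

We may assume $R_I\le N/2$. Put $\mu_i=N_i/(N-R_I)$ for $i\in I$, and let $A_I$ be the transition matrix of $\theta_I$. The transition counts show that $\sum_I\mu_i\varepsilon_i$ and $\|\mu A_I-\mu\|$ are $O((R_I+D)/N)$. The same bound follows for the probability of leaving $I$ within $\ell$ steps from $\mu$.

The word counts now give $\|\Psi(\mu,\theta_I)-\Psi(\pi,\theta^*)\|=O((R_I+D)/N)$. By (A2) and compactness, this norm is at least a constant times the distance from $(\mu,\theta_I)$ to the relabelings of $(\pi,\theta^*)$. This proves (7).

*Step 3: the redundant states are hard to leave.* Fix a set $J$ of $k+1$ states. For an integer $t\le K/8$, consider two conditions:

(i) at most $t/4$ states outside $J$ are biased;

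(ii) $\sum_{i\notin J}(a_i(V)-2t/K)_+\le t/4$ for every set $V$ of $t$ states.

Given $B$, states are biased independently, each with probability at most $2Me^{-cK}$ by (2). So (i) fails with probability at most $2^K(2Me^{-cK})^{t/4}$.

The $n$th moment of $a_i(V)$ is at most $(t\phi)_n/\alpha^n$, so $\mathbb Ee^{\alpha a_i(V)/2}\le2^{t\phi}$. Hence

$$\mathbb E\exp\{\tfrac\alpha2(a_i(V)-2t/K)_+\}\le1+(2/e)^{t\phi}\le2 .$$

By independence of the rows and a union bound over $V$, (ii) fails with probability at most $4^Ke^{-\alpha t/8}$.

There are therefore constants $c_1>0$ and $s_0\ge4(k+1)$ such that, for $t\ge s_0$, both conditions hold except with probability $e^{-c_1Kt}$. Let $s$ be the least $t\ge s_0$ at which they hold, or infinity if there is none. For finite $t$,

$$\Pi(s=t)\le e^{-c_1K(t-s_0)}.\tag{8}$$

Choose $C_2$ large and then $C_0>8C_2$. The probability that $s>C_2\log N$ for some $J$ is negligible, and we discard this event.

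Put $\kappa=\frac14e^{-4sL/K}$. For large $C_0$ we have $\kappa\ge N^{-1/4}$, and if $K>\sqrt N$ we have $\kappa\ge1/8$. In both cases

$$\frac{\kappa N}{LK\log N}\to\infty\quad\text{uniformly}.\tag{9}$$

Let $S$ be the union of $J$ and the biased states, so $|S|\le s/2$. Put $\gamma=2s/K\le1/4$. Consider the monotone map that sends a vector $f$ to the vector equal to $1$ on $S$ and to $(Af-\gamma)_+/(1-\gamma)$ off $S$.

This map preserves the polytope $\{f\in[0,1]^K:\sum f_j\le s\}$. Indeed, the vertices of the polytope are indicators of sets of size at most $s$. By convexity and (ii), the image has sum at most $s/2+s/3$.

Iteration from zero gives a fixed point $f$. The vector $h=1-f$ vanishes on $S$ and satisfies $Ah\ge(1-\gamma)h$. So a chain started at $j$ avoids $S$ at times $0,\dots,L$ with probability at least $h_j(1-\gamma)^L\ge h_je^{-4sL/K}$.

Put $V=\{j:f_j>1/2\}$. Then $J\subset V$ and $|V|\le2s$. For $j\notin V$, put

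$$\delta_j=(1-1/N)\,h_j\,e^{-4sL/K}\ge\kappa .$$

By (6), a chain started at $j\notin V$ avoids $J$ at times $0,\dots,L$ and emits an atypical $X_1\cdots X_L$ with probability at least $\delta_j$. Since $-\log h_j\le2f_j$ off $V$,

$$\prod_{j\notin V}\delta_j\ge e^{-4sL-2s-2}.\tag{10}$$

The objects $s$, $V$ and $\delta_j$ depend only on $B$ and on the rows of $A$ outside $J$.

*Step 4: the cost of a trap.* Let $n_i$ count the visits to $i$ up to time $N-L-1$. Start a *trial* at each time $t\le N-L$ at which $Y_t\notin V$ and no trial is running. The trial occupies times $t,\dots,t+L$, but stops as soon as the chain enters $J$. It is *fatal* if it is not stopped and $X_{t+1}\cdots X_{t+L}$ is atypical. On $\mathcal E$ no trial is fatal. Let $m$ be the number of trials.

Put $\sigma_j=1$ on $V$ and $\sigma_j=1-\delta_j^2$ off $V$. Give each trial the factor $(1+\kappa)1\{\text{not fatal}\}$. For a trial started at $j$, the conditional mean of this factor is at most $(1+\kappa)(1-\delta_j)\le\sigma_j\le1$.

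Give each counted visit to $i\in J$ the factor $(a_i\cdot\sigma)^{-1}$. If the next state is outside $V$, a trial starts there. So this factor, multiplied by that of the trial immediately following it, if any, has conditional mean at most one. The product of all factors thus has mean at most one. For prescribed values of $m$ and $(n_i)_{i\in J}$, this gives

$$P_\theta(\mathcal E,\ m,\ (n_i)_{i\in J})\le(1+\kappa)^{-m}\prod_{i\in J}(a_i\cdot\sigma)^{n_i}.$$

Put $g(n)=\log\{(\alpha)_n/n!\}$. The rows in $J$ are independent of $\sigma$. By (1) with $z=1-1/N$, and by (10), integration over one such row gives

$$\mathbb E(a_i\cdot\sigma)^{n_i}\le4e^{-g(n_i)}N^{\phi|V|}\prod_{j\notin V}\delta_j^{-2\phi}\le e^{-g(n_i)+CsL}.$$

This $C$ does not depend on $C_0$. Enlarge $C_0$ so that $(k+1)CL\le c_1K/2$. By (8), for prescribed $s$, $m$ and counts,

$$Q(\mathcal E,\ s,\ m,\ (n_i)_{i\in J})\le N^C\exp\Big\{-\sum_{i\in J}g(n_i)-\frac{\kappa m}2-\frac{c_1K(s-s_0)}2\Big\}.\tag{11}$$

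*Step 5: minimizing the cost.* Let $I$ contain the $k$ states with the largest $n_i$, let $j$ be the next one, and take $J=I\cup\{j\}$. Every counted visit outside $V$ belongs to a trial, so

$$R_I\le2sn_j+(L+1)(m+1).\tag{12}$$

The function $g(n)=\sum_{t=1}^n\log(1+(\alpha-1)/t)$ is nonnegative, increasing and concave. It satisfies

$$(\alpha-1)\log n\le g(n)+\log\Gamma(\alpha)\le(\alpha-1)\log(n+\alpha).\tag{13}$$

In particular, $g(n)\ge(n/N)g(N)$ for $n\le N$, and $g(N)/K\to\infty$.

Put $W=g(n_j)+\kappa m/2+c_1K(s-s_0)/2$. We claim that on $\mathcal E\cap\mathcal G_\theta$,

$$\sum_{i\in I}g(n_i)\ge\Lambda-C\Delta-W/2.\tag{14}$$

By (13), it suffices to show $\alpha Z\le C\Delta+W/2$, where $Z$ is the positive part of $\sum_I\log(N\pi_i/n_i)$. Choose $c_2>0$ so that $R_I\le c_2N$ and (7) imply $n_i\ge N\pi_i/2$ on $I$. Let $s_1$ be a large constant.

Suppose $R_I\le c_2N$. Then $Z\le C(R_I+D)/N\le C$. If $s\ge s_1$, this gives $\alpha Z\le c_1K(s-s_0)/4$. If $s<s_1$, then (12) and (9) give

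$$\alpha Z\le CK(n_j+Lm+D)/N\le g(n_j)/2+\kappa m/4+C\Delta .$$

Suppose instead $R_I>c_2N$. If $(L+1)(m+1)\ge c_2N/2$, then $W\ge2\Lambda$ by (9), and (14) holds directly. Otherwise $n_i\ge n_j\ge c_2N/(4s)$ on $I$, so $Z\le C(1+\log s)$. Then $\alpha Z$ is at most $c_1K(s-s_0)/4$ if $s\ge s_1$, and at most $g(n_j)/2$ if $s<s_1$. This proves (14).

There are at most $N^C$ choices of $I,j,s,m$ and the counts on $J$. Sum (11) over the choices that occur on $\mathcal E\cap\mathcal G_\theta$. For $v\ge0$ we obtain

$$Q(\mathcal E)\le e^{-\Lambda+C\Delta},\qquad Q(\mathcal E,\ W>v)\le e^{-\Lambda+C\Delta-v/2}+\text{negligible}.\tag{15}$$

Suppose $W\le C_3u$, where $C_3$ is a constant and $\Delta\le u\le K$. With constants now depending on $C_3$, we have $s\le C$, hence $\kappa\ge c$ and $m\le Cu$. By (13), $n_j\le CK$. Then $g(n_j)\ge cn_j$, so $n_j\le Cu$. By (12),

$$W\le C_3u\ \Longrightarrow\ R\le Cu\log N.\tag{16}$$

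*Step 6: conclusion.* Let $\zeta=\log\{P_0(X)/Q(X)\}$. Then $P_0(\zeta\le t)\le e^t$ and $P_0(\mathcal E,\zeta\le t)\le e^tQ(\mathcal E)$. Integrating in $t$, and using (15) and $P_0(\mathcal E^c)\le N^{-2}$, gives

$$\mathbb E_0(\Lambda-C\Delta-\zeta)_+=O(1).\tag{17}$$

This proves the lower bound in (a).

For the upper bound, use $q=P_0(\cdot|X)$ and $r\propto\Pi\exp\mathbb E_0\log P_\theta(X,Y)$ in (4). Then

$$\overline F(N)\le-\log\int\exp\Big\{\mathbb E_0\log\frac{P_\theta(X,Y)}{P_0(X,Y)}\Big\}\,d\Pi .$$

The integral factors over rows. The expected number of departures from $i\le k$ is $m_i=N\pi_i+O(1)$. By Stirling's formula, transition row $i$ contributes $\log\{(\alpha)_{m_i}/(k\phi)_{m_i}\}+\frac{k-1}2\log N+O(1)$, and emission row $i$ contributes $\frac{M-1}2\log N+O(1)$. The other rows contribute zero. Hence

$$\overline F(N)\le\Lambda+\tfrac d2\log N+C(1+K^2/N),\tag{18}$$

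which completes (a).

For (b), let $y$ be a path in $\{1,\dots,k\}$. The Dirichlet integrals, and the fact that multinomial probabilities are at most one, give

$$Q(X,y)\ge N^{-C}e^{-\sum_ig(N_i)}P_0(X,y).$$

Under $P_0$, all $N_i\le N\pi_i+CD$ except with probability $N^{-2}$. Sum over such paths and use (13). Except with probability $2N^{-2}$, we get $Q(X)\ge\frac12e^{-\Lambda-C\Delta}P_0(X)$.

For any event $\mathcal B$ concerning $(\theta,Y,X)$,

$$\mathbb E_0\big[1_{\mathcal E}\,Q(X,\mathcal B)/P_0(X)\big]=Q(\mathcal E\cap\mathcal B).\tag{19}$$

Let $\mathcal B$ be the union of $\{W>C_3u\}$ and the discarded events, including $\mathcal G_\theta^c$. Apply Markov's inequality to (19), with factor $N$. For large $C_3$, (15) gives $Q(\mathcal B|X)\le e^{-u}$ with $P_0$-probability at least $1-2/N$. Now (16) and (7) prove (b).

(End of proof of Theorem 1).

Next, we compute the gap. For a word $w$, put $\rho(w)=M^{-|w|}/p_*(w)$. Let $w_m$ be a uniformly random word of length $m$, and define

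$$H=\lim_{m\to\infty}\frac1m\mathbb E\log\rho(w_m).$$

This is the Kullback information rate of uniform noise relative to the true process.

**Theorem 2.** Assume (A1)–(A3), $K\ge(\log N)^{10}$ and $\log K=o(\log N)$. Then $0<H<\infty$ and

$$\overline F(N)=\Lambda+\frac d2\log N+o(\log N),$$

$$F(N)=\Lambda+\Big(\frac d2-\frac{\phi K_0^2}{H}\Big)\log N+o(\log N).$$

(Proof of Theorem 2).

By (A1), $\log p_*$ is additive under concatenation up to a bounded error. Changing one letter also changes it by a bounded amount. So $H$ exists and $\mathbb E\log\rho(w_m)=mH+O(1)$. A uniform word is atypical with probability tending to one, while atypical words have $p_*$-probability at most $Ce^{-cm}$. Hence $H>0$.

McDiarmid's inequality gives, for fixed $\beta>0$,

$$\sum_{m\ge1}\Pr(\rho(w_m)\le N^\beta)=(\beta/H+o(1))\log N.\tag{20}$$

The terms with $m>2\beta\log N/H$ contribute $o(1)$.

Theorem 1(b), with $u=(\log N)^2$, provides $R_0=C(\log N)^3$ such that

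$$Q(R>R_0\mid X)\le e^{-(\log N)^2}\tag{21}$$

with probability tending to one. Note that $R_0^3/K\to0$. Since $\Delta=O(\log N)$, (17) and $\overline F\ge F$ show that it suffices to prove the two lower bounds in probability.

*Step 1: a reduced model.* Replace all states outside a $k$-set $I$ by one state $*$. It emits uniform letters, moves to each state of $I$ with probability $1/K$, and otherwise stays. Keep $\theta_I$ and $(\varepsilon_i)_{i\in I}$, with their prior. Let $P^*$ be the resulting likelihood, and let $Q^*$ be the joint law summed over the $k+1$ initial states.

An *excursion* is a run outside $I$ that is preceded and followed by states of $I$. Let $\chi$ map words to $[0,1]$, and suppose $\|\chi\|:=\sum_{m\ge1}\mathbb E\chi(w_m)=O(\log N)$. We claim

$$\int_{\mathcal E\cap\{R_I\le R_0\}}\prod_{\text{excursions}}\chi(\text{word})\,dQ^*\le\exp\{-\Lambda-\tfrac d2\log N+\phi k^2\|\chi\|+o(\log N)\}.\tag{22}$$

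Apart from a negligible term, (7) confines $\theta_I$ to a set of prior probability $N^{-d/2+o(1)}$. After relabeling, it also forces more than $n_i:=\lfloor N\pi_i-CD\rfloor$ visits to $i$. Keep only the factors of excursions that follow one of the first $n_i$ departures from $i$.

Given the parameters, generate the departures from each state, with their excursions, from independent i.i.d. lists. Each departure from $i$ contributes mean $1-\varepsilon_i(1-\tau)$, where $\tau\le k\|\chi\|/K=o(1)$ is the mean of $\chi$ on one excursion. By (3), integration over $\varepsilon_i$ gives at most

$$\mathbb Ee^{-n_i(1-\tau)\varepsilon_i}\le\Gamma(\alpha)(N\pi_i)^{-(\alpha-k\phi)}e^{\phi k\|\chi\|+o(\log N)} .$$

Multiplying over $i\in I$ proves (22).

*Step 2: the Bayesian lower bound.* Fix $I$ and a reduced path $\omega$ with at most $R_0$ stars. In the original model, condition on $\theta_I$ and $(\varepsilon_i)_{i\in I}$, and integrate the other parameters sequentially by Pólya's rule. At each star we choose a label outside $I$, emit a letter, and choose the next reduced state.

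If the label is new, the last two choices have exactly their probabilities under $P^*$. The label is old with conditional probability at most $CR_0/K$. In that case the last two choices have at most $CR_0$ times their probability under $P^*$. Therefore

$$Q(X,\omega)\le(1+CR_0^2/K)^{R_0}Q^*(X,\omega)\le2Q^*(X,\omega).$$

Fix $\delta>0$ and take $\chi(w)=1\{\rho(w)\le N^{1+\delta}\}$. Under the stationary true law, $\rho(X_t\cdots X_{t+m})$ is a martingale in $m$ with mean one. Also $P_0\le p_*/\pi_1$. By the maximal inequality, every subword of $X$ has $\chi=1$, except with probability $CN^{-\delta}$.

There are $N^{o(1)}$ sets $I$. Equations (20)–(22) and Markov's inequality, used as in (19), show that with probability tending to one,

$$F(X)+\log P_0(X)\ge\Lambda+\{d/2-(1+\delta)\phi k^2/H-o(1)\}\log N .$$

*Step 3: the variational lower bound.* Let $(q,r)$ attain (4). By Theorem 1(a), with probability tending to one, $\mathrm{KL}(q\|Q(\cdot|X))\le(\log N)^{3/2}$. Together with (21), this gives $q(R\le R_0)\ge1/2$. So $q(R_I\le R_0)\ge K^{-k}/2$ for some $I$.

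Since $q$ is optimal for $r$, conditioning it on this event raises the functional by $-\log q(R_I\le R_0)=o(\log N)$. Replace $r$ by the optimum for the conditioned $q$. Then

$$e^{-\overline F(X)}\le N^{o(1)}e^{-\mathrm{KL}(r\|\Pi)}\sum_{y:R_I\le R_0}\exp\mathbb E_r\log P_\theta(X,y).\tag{23}$$

Denote the expected counts defining $r$ by $\bar n$. Those involving states outside $I$ sum to $O(R_0)$.

Write $\tilde a=\exp\mathbb E_r\log a$, and similarly for other coordinates. Let $\psi$ be the digamma function and put $\vartheta_0=e^{\psi(\phi)}/\phi<1$. The function $e^{\psi(x)}$ is at least $x-1$ and is Lipschitz on $[\phi,\infty)$. Consider any $\tilde\nu_{ij}$ with $i\in I$, or any $\tilde a_{ij}$ with $i\notin I$. Each is at most

$$(1+C/K)(\vartheta_0+C\bar n_{ij})/K .$$

For $j\notin I$ we also have $\tilde b_{jx}\le\min(1,\,1/M+C\bar n_j)$.

Fix a reduced path $\omega$. Extract a factor $1/K$ from each return to $I$, and sum over the labels of each run of stars from last to first. The sum over one label, with its entrance and emission factors, is at most $\vartheta_0/M+CR_0/K$. At the last star of a run, the remaining return factor adds at most $CR_0^2/K$.

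With $\vartheta=(1+\vartheta_0)/2$, each sum is thus at most $\vartheta(1-k/K)/M$. A star at time one has a prescribed label and costs an extra factor of at most $CR_0$. Hence

$$\sum_{y\text{ reducing to }\omega}\exp\mathbb E_r\log P_\theta(X,y)\le CR_0\,\vartheta^{R_I}\exp\mathbb E_r\log P^*(X,\omega).$$

Jensen's inequality gives $\exp\{\mathbb E_r\log P^*(X,\omega)-\mathrm{KL}(r\|\Pi)\}\le Q^*(X,\omega)$. Insert both bounds in (23). Apply (22) with $\chi(w)=\vartheta^{|w|}$, for which $\|\chi\|=O(1)$, and then Markov's inequality. With probability tending to one,

$$\overline F(X)+\log P_0(X)\ge\Lambda+\tfrac d2\log N-o(\log N).$$

The matching upper bound is (18).

*Step 4: the Bayesian upper bound.* For any parameter set $\Theta$ of positive prior probability, Jensen's inequality gives

$$F(N)\le-\log\Pi(\Theta)+\mathbb E_\Pi[\mathrm{KL}(P_0\|P_\theta)\mid\Theta],\tag{24}$$

where the divergence is between laws of $X$.

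Fix $0<\delta<1/4$, $I=\{1,\dots,k\}$ and $T=\lceil(\log N)^2\rceil$. Define $\Theta$ by three conditions:

- $\|\theta_I-\theta^*\|\le N^{-1/2}/T$;
- $\alpha\le N\pi_i\varepsilon_i\le\alpha+1$ for $i\in I$;
- $\sum_{j\notin I}\nu_{ij}b_{jx}\le e^{\delta H/2}/M$ for all states $i$ and letters $x$.

The conditions are independent. The third fails with probability at most $e^{-c_\delta K}$, by Hoeffding's inequality and (2) applied to $K-k$ coordinates. The Beta density and Stirling's formula give

$$-\log\Pi(\Theta)=\Lambda-k\alpha+\tfrac d2\log N+o(\log N).\tag{25}$$

Divide the times $2,\dots,N$ into blocks of lengths between $T$ and $2T$. Reveal the hidden state at the end of each block, which can only increase the divergence. By the chain rule, the divergence is at most $O(1)-\sum_{\text{blocks}}\mathbb E_0\log U$. Here $U$ is the ratio of the $P_\theta$- and $P_0$-probabilities of the block's letters and final state, given the preceding state.

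Call an excursion *admissible* if its word satisfies $|w|\le2\log N/H$ and $\rho(w)\le N^{1-2\delta}$. Then $U\ge U_0+U_1$, where $U_0$ comes from paths that stay in $I$, and $U_1$ comes from paths with exactly one excursion, which is admissible. The first two conditions give $U_0=1+O(N^{-1/2})$.

After leaving $I$, the probability of emitting an admissible $w$ outside $I$ is at most $N^\delta M^{-|w|}$, by the third condition. The true probability of emitting $w$ and then entering a prescribed state is at least $cp_*(w)$, from any state. So each position and length contributes at most $CKN^{-\delta}$ to $U_1$. Thus $U_1=o(1)$ uniformly, and

$$-\log U\le(1-U_0)+C/N-(1-o(1))U_1 .$$

Given the preceding state, the mean of $1-U_0$ is the $P_\theta$-probability of leaving $I$ in the block. The sum of these means over blocks is at most

$$(1+CN^{-1/2})\sum_{i\in I}(N\pi_i+O(1))\varepsilon_i=k\alpha+O(1).$$

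Similarly, the mean of $U_1$ is the $P_\theta$-probability of the paths that define it. Let $\tau_i$ be the probability that a departure from $i$ to $I^c$ begins an admissible excursion. Ignore departures in the last $O(\log N)$ positions of each block, which form a vanishing fraction. We get $\sum_{\text{blocks}}\mathbb E_0U_1\ge(1-o(1))\alpha\sum_I\tau_i$.

Restrict the Pólya calculation of Step 2 to new labels and use (20). This gives

$$\mathbb E_\Pi\tau_i\ge\frac kK\Big(\frac{1-2\delta}H-o(1)\Big)\log N.$$

Since $\tau_i$ is independent of $\theta_I$ and $(\varepsilon_i)_{i\in I}$, conditioning on $\Theta$ changes this mean by $O(e^{-c_\delta K})$. Substitute these estimates and (25) into (24). Letting $\delta\to0$ here and in Step 2 completes the proof.

(End of proof of Theorem 2).

Finally, we show that narrower models behave differently.

**Theorem 3.** Assume (A1)–(A3). For $k<K\le\log N$,

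$$F(N)\le\Big(\frac d2+\frac{k(K-k)\phi}2\Big)\log N+CK^2 .\tag{26}$$

For $0\le\beta<1/2$ and $\delta>0$, there is $c>0$ such that for $k<K\le c\log N$, with $P_0$-probability tending to one,

$$Q(R\le N^\beta\mid X)\le N^{-(1/2-\beta-\delta)k(K-k)\phi}.\tag{27}$$

In particular, if $K\to\infty$ and $K=o(\log N)$, then $F(N)\le(\frac12+o(1))\Lambda$, and both conclusions of Theorem 1 fail.

(Proof of Theorem 3).

As in [9], we allow transitions of size $N^{-1/2}$ into redundant states. Put $I=\{1,\dots,k\}$ and $b_0=\min b^*_{ix}$. Define $\Theta$ by

$$\|\theta_I-\theta^*\|\le N^{-1/2},\qquad\varepsilon_i\le N^{-1/2}\ (i\in I),\qquad\varepsilon_j\le b_0/8\ (j\notin I).$$

For $t\le1/2$ we have $\Pi(\varepsilon_i\le t)\ge(c/K)t^{\alpha-k\phi}$. So $-\log\Pi(\Theta)$ is bounded by the right side of (26).

For $\theta\in\Theta$, let $v_t(i)=P_\theta(X_1,\dots,X_t,Y_t=i)$. Let $o_t$ be the mass of $v_t$ outside $I$ divided by its mass on $I$. Then $o_1=0$ and $o_{t+1}\le2N^{-1/2}/b_0+o_t/4$. Hence $o_t=O(N^{-1/2})$, and for $j\in I$,

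$$v_{t+1}(j)=(1+O(N^{-1/2}))\sum_{i\in I}v_t(i)a^*_{ij}b^*_{jX_{t+1}} .$$

By Birkhoff's theorem, the positive matrix $A^*$ strictly contracts Hilbert's projective metric. Positive diagonal matrices preserve that metric. So the restriction of $v_t$ to $I$ stays within $O(N^{-1/2})$ of the true forward vector in this metric.

The one-step predictive probabilities therefore differ by $O(N^{-1/2})$, and they are bounded below. Hence $\mathrm{KL}(P_0\|P_\theta)=O(1)$, and (24) gives (26).

We also have $\mathbb E_0|\log(P_\theta/P_0)|\le\mathrm{KL}(P_0\|P_\theta)+2=O(1)$. Jensen's and Markov's inequalities give, with probability tending to one,

$$Q(X)/P_0(X)\ge\Pi(\Theta)/\log N.\tag{28}$$

Now let $I$ be any $k$-set. On $\mathcal E\cap\mathcal G_\theta\cap\{R_I\le N^\beta\}$, (7) confines $\theta_I$ to a set of prior probability $N^{-d/2+o(1)}$. Each $i\in I$ has at least $n=\lfloor c'N\rfloor$ departures, for a constant $c'>0$. At most $N^\beta$ of them leave $I$.

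In the list construction used for (22), the numbers of exits among the first $n$ departures are independent binomial variables, given $\theta$. Chernoff's bound gives

$$\Pr\{\mathrm{Bin}(n,\varepsilon_i)\le N^\beta\}\le\exp(1-n\varepsilon_iN^{-\beta}/2).$$

Apply (3) and sum over $I$. Since $K\le\log N$, we have $\Gamma(\alpha)C^KK^k=N^{o(K)}$. Thus

$$Q(\mathcal E,\ R\le N^\beta)\le N^{-d/2-(1-\beta)k(K-k)\phi+o(K)} .$$

By (19) and (28), with probability tending to one the posterior probability in (27) is at most

$$e^{CK^2}N^{-(1/2-\beta)k(K-k)\phi+o(K)}.$$

Since $K\le(k+1)(K-k)$, a small enough $c$ gives (27).

(End of proof of Theorem 3).

## V. Discussion

First, the results address the comparison left open in [6], in the setting of one long sequence and a wide model. The coefficient of $\log N$ in $\Lambda+\frac d2\log N$ is exactly the $\bar\lambda$ of (5). In the range of Theorem 2, the Bayesian coefficient is $\bar\lambda-\phi K_0^2/H$, so the correction does not grow with $K$. The proof locates it in excursions of logarithmic length, on stretches of data that happen to resemble uniform noise. The factorized approximation penalizes these excursions exponentially in their length.

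Second, in the range of Theorem 1, removal of redundant states is a property of the exact posterior for every $\phi>0$. This differs from the hyperparameter threshold for fixed mixtures [7], and it does not need the asymmetric priors of [9]. Its price is a stochastic complexity of order $K\log(N/K)$. For $K\le c\log N$, by contrast, (27) shows that, with probability tending to one, every trial distribution supported on $\{R\le N^\beta\}$ has a gap of at least $(1/2-\beta-\delta)k(K-k)\phi\log N$.

Third, the theorems have limits. They concern the global minimum of (4), which the usual iteration need not find. We have not determined that minimum below the transition, nor the behavior for $c\log N<K<C_0\log N$. The proof of Theorem 1 needs a long sequence with real temporal dependence. It therefore covers neither $K_0=1$ nor many sequences of fixed length.

## VI. Conclusions

We analyzed wide HMMs under fixed symmetric Dirichlet priors, for one sequence from a positive, regular, finite-alphabet source with at least two states. For $C_0\log N\le K\le N/(\log N)^3$, the optimal variational stochastic complexity agrees with the Bayesian one to leading order, and the exact posterior removes the redundant states. The Bayesian formula and the bound on redundant visits both fail when $K$ diverges more slowly than $\log N$. For $(\log N)^{10}\le K=N^{o(1)}$, the averaged gap is $(\phi K_0^2/H+o(1))\log N$.
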